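\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\ot}{\widetilde{O}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\poly}{poly}

\title{Solving Discounted Stochastic Two-Player Games\\
in Space Independent of the Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory it takes to solve a discounted turn-based zero-sum stochastic game at the optimal sample complexity. For a game with $S$ states, $A$ actions and discount factor $\gamma$, we compute an $\epsilon$-optimal strategy with $\ot(SA(1-\gamma)^{-3}\epsilon^{-2})$ samples and time, using $O(S/(1-\gamma))$ words of space. Earlier algorithms with this sample complexity store at least one number for every state-action pair.

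Our algorithm decides adaptively which pairs to sample, whereas the earlier ones sweep through all pairs. We prove that every sweeping algorithm needs either $SA/\poly((1-\gamma)^{-1},\epsilon^{-1})$ bits of space or $\widetilde\Omega(SA(1-\gamma)^{-4}\epsilon^{-2})$ samples. This sample bound is tight, and it fails for Markov decision processes. Thus, for sweeping algorithms with small memory, a second player costs a full factor of the horizon, and adaptive sampling removes this cost.
\end{abstract}

\section{Introduction}

This paper concerns the space needed to learn near-optimal strategies in discounted two-player turn-based zero-sum stochastic games \cite{shapley}, or \emph{stochastic games} for short. A Markov decision process (MDP) is the special case in which one player owns every state. Throughout, $S$ is the number of states, $A$ is the number of actions, and $\beta=(1-\gamma)^{-1}$ is the effective horizon.

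Sidford, Wang, Yang and Ye \cite{swyy} asked whether algorithms for games can match those for MDPs. They solved games with $\ot(SA\beta^3\epsilon^{-2})$ samples and time, which is optimal already for MDPs \cite{azar}. The third resource in their theorem is space. They use $O(SA)$ words, although the strategy they output occupies only $S$. The table of size $SA$ is essential to their method: each pair is measured accurately once per phase, and the stored measurement is reused in about $\beta$ steps of value iteration.

Two ways of removing the table suggest themselves. One is to measure every pair afresh at every step. This needs $O(S)$ space but multiplies the number of samples by $\beta$. The other is to keep measurements only for promising actions. However, all actions may be nearly optimal. Which of them matter depends on the opponent's replies, and these keep changing during the computation. This leaves the following question.

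\emph{Can stochastic games be solved at the optimal sample complexity without a table of state-action values, and is the second player still free when memory is scarce?}

We show that the table can be removed. We also show that this cannot be done with the sampling pattern of the known optimal algorithms, and that the obstruction is due to the second player.

\subsection{The Model}

A game is a tuple $(\cS_{\min},\cS_{\max},\cA,P,r,\gamma)$, with state set $\cS=\cS_{\min}\sqcup\cS_{\max}$. The owner of the current state $s$ picks an action $a\in\cA$. The max-player receives $r(s,a)\in[0,1]$ from the min-player, and the next state is drawn from $P_{s,a}$. Rewards are discounted by $\gamma\in(0,1)$.

Let $v^*\in[0,\beta]^{\cS}$ be the value of the game. For a pure stationary strategy $\pi$ of either player, let $v^\pi$ be its value against a best response. A pair $(\pi_{\min},\pi_{\max})$ is \emph{$\epsilon$-optimal} if $v^{\pi_{\max}}\ge v^*-\epsilon$ and $v^{\pi_{\min}}\le v^*+\epsilon$ at every state. This agrees with the definition in \cite{swyy} up to a factor of two in $\epsilon$.

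An algorithm has read-only access to the rewards and the ownership of states. It accesses $P$ through a \emph{generative model}, which returns an independent sample of $P_{s,a}$ in unit time. A word has polylogarithmically many bits. We describe algorithms in exact arithmetic, since rounding can be absorbed into their inverse-polynomial estimation errors.

\begin{definition}[Sweeping Algorithm]
Fix any ordering of the state-action pairs. In a \emph{sweep}, the algorithm chooses a batch size $n\ge1$. It then receives $n$ samples of the first pair, $n$ samples of the second, and so on through all pairs. A \emph{sweeping algorithm} obtains all its samples in this way. It may choose the batch sizes and the number of sweeps adaptively.
\end{definition}

The algorithm of \cite{swyy} is sweeping. So are synchronous Q-learning, the plug-in methods of \cite{azar,cui,li,zhang}, and the variance-reduced methods of \cite{chen,tvrvi,swwyy,wainwright}.

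\subsection{Our Results}

Our main result keeps the optimal time and sample complexity and makes the number of stored words independent of $A$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is an algorithm that, for every stochastic game, outputs an $\epsilon$-optimal strategy with probability at least $1-\delta$. It uses $\ot(SA\beta^3\epsilon^{-2})$ samples and time, and $O(S\beta)$ words of space.
\end{theorem}

Our second result determines the sample complexity of sweeping algorithms with small memory. The lower bound allows unlimited computation and free randomness.

\begin{theorem}[Sweeping Algorithms]\label{thm:lower}
There is a constant $c>0$ with the following property. Let $2\le A\le S$, $\epsilon\in(0,1]$, $\lambda=\lceil\log_2(SA)\rceil$ and $\beta\ge\lambda^2/c$. Suppose a sweeping algorithm has $M$ bits of memory, where
\[
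1\le M\le c\,\epsilon^2\beta^{-8}SA,
\]
and finds an $\epsilon$-optimal strategy in every game with probability at least $2/3$. Then in the worst case it draws at least $c\,SA\beta^4\epsilon^{-2}\lambda^{-6}$ samples.

Conversely, a sweeping algorithm with $O(S)$ words solves every game from $\ot(SA\beta^4\epsilon^{-2})$ samples.
\end{theorem}

In particular, the space used in \cite{swyy} is optimal among sample-optimal sweeping algorithms, up to a factor $\poly(\beta/\epsilon)$. To confirm that the second player causes this bound, we include a one-player baseline.

\begin{proposition}\label{prop:mdp}
For $\epsilon\in(0,1]$, a sweeping algorithm with $\ot(S)$ words finds an $\epsilon$-optimal policy of any MDP, with probability at least $1-\delta$, from $\ot(SA\beta^3\epsilon^{-2})$ samples.
\end{proposition}

The table gives the resulting optimal number of samples per pair, up to logarithmic factors. It assumes $\ot(S\beta)$ words of space and $A$ large enough for Theorem~\ref{thm:lower} to apply. The $\beta^3$ lower bounds are from \cite{azar}.

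\begin{center}
\begin{tabular}{lcc}
\toprule
 & Sweeping & Adaptive sampling\\
\midrule
MDPs & $\beta^3\epsilon^{-2}$ & $\beta^3\epsilon^{-2}$\\
Stochastic games & $\beta^4\epsilon^{-2}$ (Theorem~\ref{thm:lower}) & $\beta^3\epsilon^{-2}$ (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{center}

We do not know whether the factor $\beta$ in the space bound of Theorem~\ref{thm:main} is necessary. Theorem~\ref{thm:lower} also does not cover sampling schedules whose order changes from sweep to sweep.

\subsection{Notations and Preliminaries}

\paragraph{Notation:} Operations and inequalities on vectors are entrywise. We write $Q(v)(s,a)=r(s,a)+\gamma P_{s,a}v$ and $Q^*=Q(v^*)$. The variance and standard deviation of $v(s')$ for $s'\sim P_{s,a}$ are $\var_{s,a}(v)$ and $\sd_{s,a}(v)$. We set $L=\lceil C_0\log(2SA\beta/(\epsilon\delta))\rceil$ for a large constant $C_0$, and $\ot(\cdot)$ hides powers of $L$.

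\paragraph{Certified pairs:} For a max-player strategy $\pi$, define
\[
\cH_\pi[v](s)=Q(v)(s,\pi(s))\ \text{ on }\cS_{\max},\qquad
\cH_\pi[v](s)=\min_aQ(v)(s,a)\ \text{ on }\cS_{\min}.
\]
This is a monotone contraction with fixed point $v^\pi$. We call $(v,\pi)$ \emph{certified} if $0\le v\le\cH_\pi[v]$. Iterating the operator then gives $v\le v^\pi\le v^*$. The pair is \emph{$u$-certified} if in addition $v\ge v^*-u$.

\paragraph{Halving:} The pair $(0,\pi)$ is $\beta$-certified for any $\pi$. It therefore suffices to turn a $u$-certified pair into a $u/2$-certified pair, for $\epsilon<u\le\beta$, and to repeat this $O(\log(2\beta/\epsilon))$ times. The min-player's strategy is found by exchanging the players and replacing $r$ by $1-r$. We measure the cost of one halving against
\[
N=\beta^3/\min(1,u)^2\le\beta^3\epsilon^{-2}.
\]

\paragraph{Concentration:} Consider $n\ge2$ independent copies of a variable in $[0,\beta]$ with standard deviation $\sigma$. By Bernstein's inequality, the sample mean has error at most $\sigma\sqrt{2L/n}+\beta L/n$. By \cite[Theorem~10]{mp}, the sample standard deviation has error at most $\beta\sqrt{2L/(n-1)}$. Each statement fails with probability at most $2e^{-L}$.

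\subsection{Previous Work}

For MDPs, Kearns and Singh \cite{ks} analyzed value iteration with fresh samples, and Azar, Munos and Kappen \cite{azar} identified the minimax rate. Variance reduction \cite{swwy,swwyy,wainwright} attains this rate in $O(SA)$ space for $\epsilon\le1$. Jin, Karmarkar, Sidford and Wang \cite{tvrvi} extended the range to $\epsilon\le\sqrt\beta$. Chen, Lu and Zhang \cite{chen} recently covered all $\epsilon<\beta$ in $O(SA\log(2\beta))$ space. We work in the range $\epsilon\le1$ of \cite{swyy}.

For games, the closest work is \cite{swyy}. We take monotone certified values and error halving from it and from \cite{swwyy}. The plug-in analyses for turn-based games \cite{cui} and simultaneous-move games \cite{zhang} store an empirical model, which is at least as large as the table. When there is a single state, it is known that one need not store a number per arm \cite{aw}.

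Several of our tools have precedents. Small update steps and telescoped estimates of their effect are from \cite{tvrvi}. Testing at increasing precision is standard in bandit problems \cite{evendar}. Remembering old queries to avoid rereading a matrix is in the spirit of Larsen and Williams \cite{lw}. Sampling an item according to its novelty resembles online row sampling \cite{cmp}.

The lower bound adapts the pointer-chasing argument of Nisan and Wigderson \cite{nw}; see also \cite{yehudayoff}. Pointer chasing is a standard source of streaming lower bounds, for example in \cite{ack}. Proposition~\ref{prop:mdp} uses Clarkson's reweighting \cite{clarkson}, with implicitly stored weights as in \cite{akz}. Constraint sampling for MDPs appears in \cite{dfvr}.

\section{Technique Overview}

\paragraph{Value Iteration by Threshold Questions:} We halve the error in $R=\ot(\beta)$ steps. In each step the value of a state either rises by $\tau=u/R$ or stays put. A max-state needs to know whether some action clears the new value. A min-state needs to know whether some action falls short of it. Both questions are answered by scanning the actions until a witness is found. Deciding one action near the threshold takes $\ot(N)$ samples, so we can afford this only polylogarithmically many times per action.

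\paragraph{Storing the History:} The distance of an action from the threshold is expensive to estimate. Its \emph{change} between two steps is cheap to estimate, because the values move slowly. We therefore store the past value vectors. On reaching an action, we use them to count the earlier visits at which it stood at about the same distance. We then measure it with probability inversely proportional to this count. For almost all actions, we remember neither the measurements nor whether any were made.

Harmonic sums bound the number of measurements at each distance. The delicate point is correctness, since an action could creep across the threshold through many similar positions. A doubling argument shows that it is measured before it gets more than logarithmically far. An action that is caught ends the scan, so at most one is caught per state and step. We can afford to store these.

\paragraph{Why Sweeps Fail:} We encode a chain of $\widetilde\Omega(\beta)$ table lookups in a game. The max-player names an address, and the min-player may challenge any bit of it. Without a challenge, play loops through the named table entry, and a tiny bias accumulates to a payoff of order $\epsilon$. A challenge moves to the previous table in logarithmically many steps. The horizon is thus used twice: it makes each entry expensive to read, and it accommodates a long chain. With small memory the lookups must be done in order, and a sweep pays for all pairs at each lookup.

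\section{Space Complexity of Stochastic Games}\label{sec:alg}

Fix a $u$-certified pair $(v_0,\pi_0)$. Errors at $(s,a)$ are measured relative to the unknown scale
\[
\omega(s,a)=1+\frac{\gamma\,\sd_{s,a}(v_0)}{\nu},\qquad\text{where }\nu=\sqrt\beta+u.
\]
Let $w$ be the least positive integer with $2^w>\lceil100w\beta\rceil$, and put
\[
W=5w,\qquad R=\lceil20W\beta\rceil,\qquad\tau=u/R.
\]
Then $w=O(\log(2\beta))$ and $R<2^w\le2R$. Let $\chi_s=1$ on $\cS_{\max}$ and $\chi_s=-1$ on $\cS_{\min}$. The \emph{gap} and \emph{score} of a pair at step $t$ are
\[
\Gamma_t(s,a)=\chi_s\big[Q(v_t)(s,a)-v_t(s)-\tau-W\tau\omega(s,a)\big],\qquad
x_t(s,a)=\frac{\Gamma_t(s,a)}{\tau\omega(s,a)}.
\]
We omit $(s,a)$ when it is clear.

The steps are grouped into \emph{epochs} of $k$ steps, where $1\le k\le\lceil\beta\rceil$. The algorithm uses two estimators, which Lemma~\ref{lem:primitives} constructs.
\begin{itemize}
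\item $\textsc{Gap}(g)$, for $g\ge1$, returns $(\wh\Gamma,\wh\omega)$ with $|\wh\Gamma-\Gamma_t|\le g\tau\omega$ and $\omega\le\wh\omega\le2\omega$.
\item \textsc{Replay} returns, for every earlier step $j$ of the epoch, a number $\Delta_j$ with $|\Delta_j-(\Gamma_t-\Gamma_j)|\le\tau$.
\end{itemize}

\begin{algorithm}[htb!]
\caption{Halving the error without a table.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a $u$-certified pair $(v_0,\pi_0)$ and an epoch length $k$.
\For{$t=0,\dots,R-1$}
 \State If $k$ divides $t$, erase the cache, the stopping points, and all values except $v_0,v_t$.
 \State $(v_{t+1},\pi_{t+1})\gets(v_t,\pi_t)$. \Comment{only the latest strategy is kept}
 \For{$s\in\cS$}
  \State Call $\textsc{Visit}(s,a)$ for $a=1,2,\dots,A$ until one is flagged. Record the stopping point.
  \State If $s\in\cS_{\max}$ and $a$ was flagged, set $v_{t+1}(s)\gets v_t(s)+\tau$ and $\pi_{t+1}(s)\gets a$.
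  \State If $s\in\cS_{\min}$ and nothing was flagged, set $v_{t+1}(s)\gets v_t(s)+\tau$.
 \EndFor
\EndFor
\State \Return $(v_R,\pi_R)$.
\Statex
\Procedure{Visit}{$s,a$}
 \State Obtain $(\Delta_j)_j$ from \textsc{Replay} and $\wh\omega$ from $\textsc{Gap}(2^w)$.\label{ln:cheap}
 \If{the cache has an entry $(j,\wh\Gamma)$ for $(s,a)$}
  \State \Return \emph{flag} if $\wh\Gamma+\Delta_j\ge0$, and \emph{pass} otherwise.\label{ln:cache}
 \EndIf
 \State $n\gets1+\#\{\text{earlier visits $j$ to $(s,a)$ in this epoch with }|\Delta_j|\le2\tau\wh\omega\}$.\label{ln:count}
 \State With probability $1-\min(1,2L/n)$, \Return \emph{pass}.\label{ln:coin}
 \For{$g=2^w,2^{w-1},\dots,1$} \Comment{the \emph{test}}
  \State $(\wh\Gamma,\wh\omega)\gets\textsc{Gap}(g)$. If $\wh\Gamma<-g\tau\wh\omega$, \Return \emph{pass}.
 \EndFor
 \State Cache $(t,\wh\Gamma)$ for $(s,a)$ and \Return \emph{flag}.
\EndProcedure
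\end{algorithmic}
\end{algorithm}

\paragraph{The Full Algorithm.} For each player we apply Algorithm~\ref{alg} with $u=\beta,\beta/2,\dots$ until the error is at most $\epsilon$. The recorded stopping points tell us at which earlier steps a pair was visited, as Line~\ref{ln:count} requires. Theorem~\ref{thm:main} is the case $k=\lceil\beta\rceil$ of the following tradeoff.

\begin{theorem}[General Form of Theorem~\ref{thm:main}]\label{thm:trade}
For every integer $1\le k\le\lceil\beta\rceil$, the full algorithm outputs an $\epsilon$-optimal strategy with probability at least $1-\delta$. It uses $O(kS)$ words and $\ot(SA\beta^4k^{-1}\epsilon^{-2})$ samples and time.
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:trade}:} Call a scan \emph{valid} if a flagged action has score at least $-W$ and every passed action has score at most $W$. Proposition~\ref{prop:halve} shows that valid scans halve the error. Proposition~\ref{prop:valid} shows that all scans are valid with high probability. Proposition~\ref{prop:cost} shows that an epoch costs $\ot(N)$ samples per pair.

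\section{Proof of Main Results}

Sections~\ref{sec:est}--\ref{sec:valid} prove Theorem~\ref{thm:trade}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:mdp} proves Proposition~\ref{prop:mdp}.

\subsection{Estimators}\label{sec:est}

\begin{lemma}\label{lem:est}
Let $v_0\le v\le v^*$, $\theta>0$ and $\eta\in(0,1]$. From $O(L(\nu^2/\theta^2+\beta/\eta^2))$ fresh samples of $(s,a)$, using $O(1)$ extra words, one can compute $\wh q,\wh\omega$ such that, with probability at least $1-4e^{-L}$,
\[
|\wh q-Q(v)(s,a)|\le\theta\omega\qquad\text{and}\qquad\omega\le\wh\omega\le\omega+\eta.
\]
\end{lemma}
\begin{proof}
Let $\wh q$ be the sample mean of $r(s,a)+\gamma v(s')$ over $n$ samples. We have $\gamma\sd_{s,a}(v)\le\gamma\sd_{s,a}(v_0)+u\le\nu\omega$. So the error is at most $\nu\omega\sqrt{2L/n}+\beta L/n$. This is at most $\theta\omega$ for the stated $n$, because $2\beta/\theta\le\nu^2/\theta^2+\beta$.

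Substituting the sample standard deviation of $v_0(s')$ in the definition of $\omega$ gives error at most $(\beta/\nu)\sqrt{2L/(n-1)}\le\eta/2$. Add $\eta/2$ to obtain $\wh\omega$. Three running sums suffice for both estimates.
\end{proof}

\begin{lemma}\label{lem:primitives}
Suppose $v_0\le v_t\le v^*$. Then $\textsc{Gap}(g)$ can be implemented with $\ot(N/g^2+\beta)$ samples and time, and \textsc{Replay} with $\ot(k^2)$. Each uses $O(k)$ extra words and fails with probability at most $4ke^{-L}$.
\end{lemma}
\begin{proof}
For \textsc{Gap}, apply Lemma~\ref{lem:est} with $\theta=g\tau/2$ and $\eta=1/(2W)$, and substitute $\wh q,\wh\omega$ in the definition of $\Gamma_t$. The error is at most $g\tau\omega/2+\tau/2\le g\tau\omega$. The cost follows from $\nu^2/\tau^2=\ot(N)$.

For \textsc{Replay}, estimate $P_{s,a}(v_{i+1}-v_i)$ from $kL$ fresh samples, for each earlier step $i$ of the epoch. The suffix sums estimate $P_{s,a}(v_t-v_j)$. Each is a sum of at most $k^2L$ independent terms in $[0,\tau/(kL)]$. By Hoeffding's inequality its error exceeds $\tau$ with probability at most $2e^{-2L}$. Finally,
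\[
\Gamma_t-\Gamma_j=\chi_s\big[\gamma P_{s,a}(v_t-v_j)-v_t(s)+v_j(s)\big].\qedhere
\]
\end{proof}

\subsection{Valid Scans Imply a Good Strategy}

We control error accumulation by a one-step form of the total variance bound of \cite{azar}. A similar quadratic potential is used for MDPs in \cite{chen}. The lemma applies to \emph{every} action at a min-state, so we do not need the auxiliary Markovian strategy of \cite{swyy}.

\begin{lemma}\label{lem:psi}
Let $\psi=4\beta-(v^*)^2/\beta$, so that $0\le\psi\le4\beta$. If $Q^*(s,a)\ge v^*(s)$, then
\[
\omega(s,a)+\gamma P_{s,a}\psi\le\psi(s).
\]
\end{lemma}
\begin{proof}
Since $\sd_{s,a}(v_0)\le\sd_{s,a}(v^*)+u$ and $y\le1+y^2$ for all real $y$,
\[
\omega(s,a)\le2+\gamma\sd_{s,a}(v^*)/\sqrt\beta\le3+\gamma\var_{s,a}(v^*)/\beta.
\]
Write $Q^*(s,a)=(1-\gamma)\beta r(s,a)+\gamma P_{s,a}v^*$. Convexity of the square gives
\[
v^*(s)^2\le Q^*(s,a)^2\le\beta+\gamma(P_{s,a}v^*)^2.
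\]
Hence $\gamma\var_{s,a}(v^*)\le\gamma P_{s,a}[(v^*)^2]-v^*(s)^2+\beta$. Combining the bounds,
\[
\omega(s,a)+\gamma P_{s,a}\psi\le4+4\gamma\beta-v^*(s)^2/\beta=\psi(s).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:halve}
If all scans before step $t$ are valid, then $(v_t,\pi_t)$ is certified. If all scans are valid, then $(v_R,\pi_R)$ is $u/2$-certified.
\end{proposition}
\begin{proof}
Suppose $s$ is raised at step $t$. Validity gives $Q(v_t)(s,a)\ge v_t(s)+\tau$ for the flagged action if $s\in\cS_{\max}$, and for all actions if $s\in\cS_{\min}$. At the other states neither the value nor the action changes. By induction,
\[
v_{t+1}\le\cH_{\pi_{t+1}}[v_t]\le\cH_{\pi_{t+1}}[v_{t+1}].
\]

For the second claim, put $\mu=(2W+2)\tau$. We show by induction that
\begin{equation}\label{eq:progress}
v^*-v_t\le\mu\psi+u-t\tau\qquad(0\le t\le R).
\end{equation}
This holds for $t=0$, and it is preserved at any state that is raised. Suppose $s$ is not raised at step $t$. If $s\in\cS_{\max}$, let $a$ be an optimal action; it was passed. If $s\in\cS_{\min}$, let $a$ be the flagged action. In both cases $Q^*(s,a)\ge v^*(s)$, and validity gives $Q(v_t)(s,a)\le v_t(s)+\tau+2W\tau\omega$. By Lemma~\ref{lem:psi},
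\begin{align*}
v^*(s)-v_t(s)&\le\gamma P_{s,a}(v^*-v_t)+\tau+2W\tau\omega\\
&\le\mu(\psi(s)-\omega)+u-t\tau+\tau+2W\tau\omega\\
&\le\mu\psi(s)+u-(t+1)\tau,
\end{align*}
where the last line uses $\omega\ge1$. This proves \eqref{eq:progress}. At $t=R$ its right side is at most $4\beta\mu\le(2W+2)u/(5W)\le u/2$.
\end{proof}

\subsection{The Algorithm Computes Valid Scans}\label{sec:valid}

\paragraph{The Good Events.} Consider coins $\xi_i\in\{0,1\}$ whose success probabilities $p_i$ are determined by the past. The products $\prod_i(1-\xi_i)e^{p_i}$ and $\prod_ie^{\xi_i-2p_i}$ are nonnegative supermartingales. So each of the following fails with probability at most $e^{-L}$:
\begin{enumerate}
\item[(a)] there is no $j$ with $\xi_1=\dots=\xi_j=0$ and $p_1+\dots+p_j\ge L$;
\item[(b)] $\sum_i\xi_i\le2\sum_ip_i+L$.
\end{enumerate}
In Line~\ref{ln:coin}, let success mean that the test is run. The score of a visit is determined before its coin is tossed. We may therefore apply (a) and (b) to the coins whose scores lie in a fixed interval.

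Let $\mathcal E$ be the event that all of the following hold:
\begin{itemize}
\item every estimator called while $v_t\le v^*$ meets its guarantee;
\item for every pair and epoch, (a) holds for the coins with score at least $0$;
\item for every pair, epoch and integer $i\in[-3\cdot2^w,-1]$, (b) holds for the coins with score in $[i,i+1)$.
\end{itemize}
Every estimator uses fresh samples. A union bound gives $\Pr[\mathcal E]\ge1-SA\poly(R)e^{-L}$.

\paragraph{The Implications of the Good Events.}

\begin{lemma}\label{lem:local}
Consider a visit at step $t$ whose estimators meet their guarantees.
\begin{enumerate}
\item Line~\ref{ln:count} counts every earlier visit $j$ of the epoch with $|x_j-x_t|\le1$, and counts only visits with $|x_j-x_t|\le5$.
\item If the test returns \emph{pass}, then $x_t<0$. If it survives stage $g$, then $x_t\ge-3g$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|x_j-x_t|\le1$, then $|\Delta_j|\le\tau\omega+\tau\le2\tau\wh\omega$. If $|\Delta_j|\le2\tau\wh\omega$, then $|\Gamma_t-\Gamma_j|\le4\tau\omega+\tau\le5\tau\omega$.

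Passing at stage $g$ implies $\Gamma_t<-g\tau\wh\omega+g\tau\omega\le0$. Surviving it implies $\Gamma_t\ge-g\tau\wh\omega-g\tau\omega\ge-3g\tau\omega$.
\end{proof}

\begin{proposition}\label{prop:valid}
On $\mathcal E$, every scan is valid.
\end{proposition}
\begin{proof}
We use induction on $t$. By Proposition~\ref{prop:halve} we have $v_t\le v^*$, so all estimators through step $t$ meet their guarantees.

In Line~\ref{ln:cache}, $\wh\Gamma+\Delta_j$ is within $2\tau\omega$ of $\Gamma_t$, so the decision there is valid. An action flagged by a test has $x_t\ge-3\ge-W$. It remains to rule out that an uncached action is passed with $x_t>W=5w$.

Suppose this happens. For $0\le i\le w$, let $V_i$ be the set of visits to this pair in the current epoch, up to and including step $t$, with score at least $5i$. No visit in $V_0$ was tested, since by Lemma~\ref{lem:local} the test would have flagged and cached the pair. We have $|V_w|\ge1$ and $|V_0|\le R<2^w$. Hence some $i\in\{1,\dots,w\}$ satisfies
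\[
|V_{i-1}|\le2|V_i|.
\]
By Lemma~\ref{lem:local}, a visit in $V_i$ counts only visits in $V_{i-1}$, so it has $n\le2|V_i|$. It was not tested, so its test probability was less than one and equal to $2L/n\ge L/|V_i|$. The test probabilities over $V_0\supseteq V_i$ therefore sum to at least $L$, while all these coins failed. This contradicts (a).
\end{proof}

\begin{proposition}\label{prop:cost}
On $\mathcal E$, each pair costs $\ot(N)$ samples and time per epoch.
\end{proposition}
\begin{proof}
A pair is visited at most $k$ times. Line~\ref{ln:cheap}, the cache lookup, the count and the first stage of the test cost $\ot(k^2+N/R^2+\beta)$ per visit. Their total is $\ot(N)$, because $k\le\lceil\beta\rceil$ and $N\ge\beta^3$.

Now fix an interval $[i,i+1)$ from the definition of $\mathcal E$. By Lemma~\ref{lem:local}, the $m$-th uncached visit with score in this interval has $n\ge m$. The test probabilities of these visits sum to at most $2L(1+\ln k)$. By (b), there are $O(Lw)$ tests in the interval.

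A stage $g<2^w$ is run only after stage $2g$ was survived, and hence only when $x_t\ge-6g$. At most one test in the epoch has $x_t\ge0$, because that test caches the pair. So stage $g$ is run $O(gLw)$ times. Summing over powers of two, these stages cost
\[
\sum_{g<2^w}\ot\big(g\,(N/g^2+\beta)\big)=\ot(N+\beta R)=\ot(N).\qedhere
\]
\end{proof}

\paragraph{Putting It Together.}
\begin{proof}[Proof of Theorem~\ref{thm:trade}]
For large $C_0$, the event $\mathcal E$ holds in every halving, for both players, with probability at least $1-\delta$. Correctness follows from Propositions~\ref{prop:halve} and~\ref{prop:valid}.

A halving has $\lceil R/k\rceil=\ot(\beta/k)$ epochs, so Proposition~\ref{prop:cost} gives the sample and time bounds. Aborting when the budget is exceeded makes them unconditional.

In each step a state adds one value, one stopping point and at most one cache entry, since a new entry ends its scan. The space is thus $O(kS)$.
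\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lower}]
At each step, run $\textsc{Gap}(1)$ on all pairs in one sweep. At each state, flag the first action with $\wh\Gamma\ge0$. With high probability these scans are valid, so Proposition~\ref{prop:halve} applies. A halving uses $O(S)$ words and $\ot(RN)$ samples per pair.
\end{proof}

\subsection{Lower Bound for Sweeping Algorithms}\label{sec:lower}

Assume the hypotheses of Theorem~\ref{thm:lower}, with $c$ sufficiently small. They imply $S^2\ge SA\ge\beta^8/c$. Constants hidden in this section do not depend on $c$. Put
\[
\Lambda=4\lambda,\qquad D=\lfloor\beta/(8\Lambda)\rfloor,\qquad\alpha=64\Lambda\epsilon/\beta\le1.
\]
Let $I$ be the largest power of two that is at most $S/(C_1\lambda^2D)$, where $C_1$ is a large constant. Then $I\ge2$. Let $J$ be the largest power of two that is at most $\min(A/2,I)$. Write $n=IJ=2^b$, so that $b\le\lambda$. Since $A\le S$, we have $I=\Omega(S/(\lambda\beta))$ and $J=\Omega(A/(\lambda\beta))$. Therefore
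\begin{equation}\label{eq:size}
n/D^2=\Omega(SA/\beta^4).
\end{equation}

Let $f_1,\dots,f_D:\{0,1\}^b\to\{0,1\}^b$ be independent uniformly random tables. The \emph{cell} $(j,x)$ holds $f_j(x)$. Define pointers by $z_0=0^b$ and $z_j=f_j(z_{j-1})$.

\subsubsection{A Game that Chases Pointers}

There are two absorbing states: \textsc{win}, with reward $1$, and \textsc{lose}, with reward $0$. The remaining states are divided equally between the players, and all their rewards are $1/2$. A \emph{toss of type} $\theta\in\{0,1\}$ is a transition that
\begin{itemize}
\item enters \textsc{win} with probability $(1-\gamma)(1+\alpha\theta)/2$,
\item enters \textsc{lose} with probability $(1-\gamma)(1-\alpha\theta)/2$, and
\item continues to a specified state with probability $\gamma$.
\end{itemize}

For $0\le j\le D$, $h\in[b]$ and $y\in\{0,1\}$, there is a \emph{root} state $(j,h,y)$. It represents the claim that bit $h$ of $z_j$ equals $y$. A root with $j=0$ makes a toss and continues to itself. This toss has type $1$ exactly when the claim is true. From a root with $j\ge1$, play proceeds as follows.
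\begin{enumerate}
\item The max-player names the first $\log_2I$ bits of an address $x$, one at a time, by descending a binary tree. After each bit the min-player may challenge it.
\item At the leaf, called a \emph{table state}, the max-player names the remaining bits by choosing one of $J$ actions. This action is a toss. It has type $1$ exactly when bit $h$ of $f_j(x)$ equals $y$.
\item Play continues along a chain of $\log_2J$ states, which depends only on the root and on these remaining bits. The min-player may challenge each of these bits in turn. If she does not, play returns to the root.
\end{enumerate}
Challenging bit $h'$ moves play to the root $(j-1,h',x_{h'})$. Unused actions lead to \textsc{lose} at max-states and to \textsc{win} at min-states, so they can be ignored. Each root needs $O(I+J\lambda)=O(I\lambda)$ states. For large $C_1$, the construction uses fewer than $S/10$ states. The others are made absorbing.

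\begin{lemma}\label{lem:gadget}
A root has value at least $\beta/2+24\epsilon$ if its claim is true, and at most $\beta/2+4\epsilon$ if it is false.
\end{lemma}
\begin{proof}
Subtract $1/2$ from every reward. Count an ordinary step as one tick. Count a toss as two ticks, which accounts for its continuation probability $\gamma$. The expected payoff is then a sum over tosses, in which a toss of type $\theta$ begun after $T$ ticks contributes $\alpha\theta\gamma^{T+1}/2$. A \emph{round}, from one root to the next, takes at most $2b+2\le\Lambda$ ticks. At most $D$ rounds end in a challenge.

From a true claim, let the max-player always name $z_{j-1}$ at level $j$. Every challenge leads to a true claim, and every toss has type $1$. The $i$-th toss is completed within $(D+i)\Lambda$ ticks. Using $(D+1)\Lambda\le\beta/4$, the payoff is at least
\[
\frac\alpha2\cdot\frac{\gamma^{(D+1)\Lambda}}{1-\gamma^\Lambda}\ge\frac\alpha2\cdot\frac34\cdot\frac\beta\Lambda=24\epsilon.
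\]

From a false claim, let the min-player challenge the first bit that differs from $z_{j-1}$. Every challenge leads to a false claim. A round without a challenge has a toss of type $0$. The payoff is therefore at most $D\alpha/2\le4\epsilon$.
\end{proof}

Add one max-state with two useful actions. The first leads to the root $(D,1,1)$. The second leads to \textsc{win} or \textsc{lose}, with expected continuation value $\beta/2+14\epsilon$. Their $Q^*$-values differ by at least $10\gamma\epsilon>\epsilon$. Hence every $\epsilon$-optimal strategy reveals the first bit of $z_D$.

\subsubsection{From Sweeps to a Protocol}

\paragraph{Placing the tables.} The rewards and the ownership of states were fixed without reference to the sweep order. Given the order, mark the $\lceil A/2\rceil$-th pair of each max-state, and cut the order just after the median mark. At least $S/5$ max-states have at least $A/2$ pairs before the cut. At least $S/5$ other max-states have at least $A/2$ pairs after it. Place the table states and their tosses before the cut for odd $j$, and after it for even $j$. No other transition depends on the tables.

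Give the odd tables to Alice and the even tables to Bob. They simulate a sweep with two messages of $M$ bits. Alice sends the memory at the cut, and Bob sends it at the end of the sweep. The algorithm's random bits and the samples of all non-table pairs are public.

\paragraph{Hiding cells.} Divide the sample sequence of each pair into \emph{segments} of length
\[
n_0=\lfloor\beta/(8\lambda^2\alpha^2)\rfloor=\Theta(\beta^3\epsilon^{-2}\lambda^{-4}).
\]
The $\chi^2$-divergence of a toss of type $1$ from one of type $0$ is $\alpha^2/\beta$. This also bounds the Kullback--Leibler divergence. By Pinsker's inequality, the two laws of a segment have total variation distance at most $\sqrt{n_0\alpha^2/(2\beta)}\le1/(4\lambda)$.

For every table pair and segment, publicly draw both versions of the segment from a maximal coupling. The owner uses the version of the correct type. A cell determines the types of $2b$ pairs. Call it \emph{exposed} in a segment if the two versions differ for any of these pairs. Cells are exposed with probability at most $1/2$, independently of each other and of the tables. The samples of an unexposed cell do not depend on its content.

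\paragraph{Phases.} Put $G=\lceil\log_2(100D^2)\rceil$ and $E=\lfloor(D-1)/(3G)\rfloor=\Omega(\beta/\lambda^2)$. Suppose, for a contradiction, that the algorithm always draws at most $En_0$ samples per pair.

All sample sequences advance together, and at most one sweep starts in a given segment and ends in a later one. For each segment we thus obtain three consecutive, possibly empty, \emph{phases}. Each has a set of \emph{visible} cells:
\begin{enumerate}
\item the sweeps inside the segment, during which the exposed cells are visible;
\item Alice's part of the sweep leaving the segment, during which exactly the odd tables are visible;
\item Bob's part of that sweep, during which exactly the even tables are visible.
\end{enumerate}
Every message is a function of the public randomness, the earlier messages and the sender's visible cells.

\paragraph{Announcements.} We let the players also announce the pointers in order, with $z_j$ announced by the owner of $f_j$. At the start of each phase they announce the next pointer, if any remains. They continue to announce further pointers $z_j$ as long as the cell $(j,z_{j-1})$ is visible in this phase. Then they run the phase. After the last phase they announce all remaining pointers; we regard this as an extra phase in which everything is visible. The transcript has at most
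\[
C=2En_0M+Db\le3\beta^4\epsilon^{-2}M
\]
bits.

\begin{lemma}\label{lem:slow}
With probability at least $0.99$, the algorithm finishes before $z_D$ is announced.
\end{lemma}
\begin{proof}
Condition on the tables. The probability that some segment exposes $G$ consecutive cells of the pointer path is at most $ED2^{-G}\le0.01$. If this does not happen, a phase of the first kind announces at most $G$ pointers. A phase of the other two kinds announces at most two. The total is at most $3EG<D$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Fix the public randomness. Let $\Pi_j$ be the transcript just before $z_j$ is announced. Let $e_j$ be the expected total variation distance between the law of $z_j$ given $\Pi_j$ and the uniform law. Then $e_1=0$ and $e_j\le e_{j-1}+\sqrt{C/n}$.
\end{lemma}
\begin{proof}
The transcript $\Pi_1$ is empty, so $e_1=0$. For $j\ge2$, let $X$ be the input of the owner of $f_j$, and let $Y$ be the other input. Condition on $\Pi_{j-1}=p$. The inputs consistent with a transcript form a rectangle, so $X$ and $Y$ remain independent. Moreover $Y$ now determines $z_{j-1}$.

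Let $d(p)$ be the number of bits in $X$ minus the entropy of $X$ given $p$. Then $\EE\,d(p)\le C$, since $\Pi_{j-1}$ has entropy at most $C$.

The transcript $p$ determines the current phase, and hence the set $V$ of visible cells of $X$. If $(j,x)\in V$, let $\phi(x)$ be the distance of $f_j(x)$ from uniform given $p$. Otherwise, let $\phi(x)$ be its expected distance from uniform given $p$ and $X_V$. Given $p$, the entropy deficiency of $X_V$ is at most $d(p)$, and so is that of the remaining cells conditioned on $X_V$. Subadditivity of entropy, Pinsker's inequality and concavity of the square root give
\[
\frac1n\sum_x\phi(x)\le\sqrt{\frac{\ln2}{2}\cdot\frac{2d(p)}n}\le\sqrt{d(p)/n}.
\]

If $(j,z_{j-1})\in V$, then $z_j$ is announced immediately, and $\Pi_j$ is a function of $(p,Y)$. Otherwise it is announced right after the current phase, and $\Pi_j$ is a function of $(p,Y,X_V)$. Further conditioning can only increase the expected distance from uniform, and $Y$ is independent of $X$ given $p$. So, conditioned on $p$, the expected distance of $z_j$ given $\Pi_j$ is at most $\EE[\phi(z_{j-1})\mid p]$.

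Since $0\le\phi\le1$, this exceeds the average of $\phi$ by at most the distance of $z_{j-1}$ from uniform given $p$. Averaging over $p$ completes the proof.
\end{proof}

\subsubsection{Putting Everything Together}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}]
We have $C\le3cSA/\beta^4$. By \eqref{eq:size} and Lemma~\ref{lem:uniform}, $e_D\le D\sqrt{C/n}\le0.1$ for small $c$. So no function of $\Pi_D$ and the public randomness predicts the first bit of $z_D$ with probability above $0.6$.

By Lemma~\ref{lem:slow}, the algorithm's output determines this bit correctly with probability at most $0.61$. But it does so whenever it is $\epsilon$-optimal, which has probability at least $2/3$. This contradiction shows that in the worst case the algorithm draws more than $SA\cdot En_0=\Omega(SA\beta^4\epsilon^{-2}\lambda^{-6})$ samples.
\end{proof}

\subsection{The One-Player Baseline}\label{sec:mdp}

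We now prove Proposition~\ref{prop:mdp}. Let $\cS_{\min}=\emptyset$, fix a $u$-certified pair $(v_0,\pi_0)$, and define
\[
\zeta(v)(s,a)=\frac{Q(v)(s,a)-v(s)}{\omega(s,a)}.
\]
This is affine in $v$. We will make it small at all pairs for an \emph{average} of iterates. This is the step that has no counterpart in games, where an average of Bellman supersolutions need not be a supersolution.

Let $K$ be the least power of two that is at least $\max(16,2\ln(2SA))$. Put $B=K^2$, let $d$ be the least integer with $K^d\ge8\beta$, and set
\[
\theta_\ell=uK^{-\ell},\qquad\rho_\ell=\theta_\ell/(8K).
\]
The algorithm maintains a certified pair with nondecreasing values for $B^{d+1}$ steps. For $0\le\ell\le d$, partition the steps into \emph{level-$\ell$ blocks} of $B^{\ell+1}$ consecutive steps. For a block $F$, let $v_F$ be the average of the values $v_t$ at the starts of its steps.

\paragraph{Pools.} Let $F_1,\dots,F_B$ be the level-$\ell$ blocks that make up a block of level $\ell+1$. Define, on state-action pairs,
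\[
Z_j=\theta_\ell^{-1}\sum_{i<j}\zeta(v_{F_i}),\qquad y_j=1+e^{Z_j}.
\]
We have $Z_1=0$. For $j>1$ we have $Z_j=(j-1)\zeta(\bar v)/\theta_\ell$, where $\bar v$ is the average of the earlier $v_{F_i}$. Thus one stored vector represents all the weights.

At the start of $F_j$, apply Lemma~\ref{lem:est} to $\bar v$ in one sweep, with $\theta=\theta_\ell/(2B)$ and $\eta=1/(2B)$. This gives
\begin{equation}\label{eq:weights}
|\wh Z_j-Z_j|\le\tfrac12+|Z_j|/(2B).
\end{equation}
During the sweep, use reservoir sampling to draw a \emph{pool} of $O(K(S\log K+L))$ independent pairs, with probabilities proportional to $\wh y_j=1+e^{\wh Z_j}$.

We use the $\varepsilon$-net theorem \cite{behw,hw}: for a family of VC dimension $m$, a sample of size $O((m\log(1/p)+L)/p)$ meets every set of probability at least $p$, except with probability $e^{-L}$. The sets $\{\zeta(v)>\rho_\ell\}$, for $v\in\RR^{\cS}$, have VC dimension at most $S+1$. So, with high probability, each such set that misses the pool carries at most a $1/(100K)$ fraction of $\wh y_j$.

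\paragraph{Backups.} In a second sweep, store for each pool pair a lower estimate of $Q(v_0)$ with error at most $\rho_\ell\omega/4$. Lemma~\ref{lem:est} provides one, namely $\wh q-\theta\wh\omega$ with $\theta=\rho_\ell/12$ and $\eta=1$.

Divide the block into $2u/\rho_\ell=16K^{\ell+1}$ equal parts. In the last step of each part, take the current value $v$ and estimate $\gamma P_{s,a}(v-v_0)$ from below, within $\rho_\ell/4$. By Hoeffding's inequality, a sweep of size $O(Lu^2/\rho_\ell^2)$ suffices. Each pool pair then has a number $q$ with
\[
Q(v)(s,a)-\rho_\ell\omega/2\le q\le Q(v)(s,a).
\]
Whenever $q$ exceeds the value at $s$, raise that value to $q$ and set $\pi(s)=a$. This keeps the pair certified. Backups of different levels in the same step are performed one after another.

There are polynomially many estimates and pools, so we may assume that all of them succeed.

\begin{lemma}\label{lem:blocks}
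Every level-$\ell$ block $F$ satisfies $\zeta(v_F)\le\theta_\ell$.
\end{lemma}
\begin{proof}
For $\ell=0$ this follows from $Q(v_F)(s,a)\le v^*(s)\le v_F(s)+u$. Assume it at level $\ell<d$, and consider a block $F$ of level $\ell+1$, made up of $F_1,\dots,F_B$.

Let $(s,a)$ be in the pool of $F_j$. If $t$ lies in one part of $F_j$ and $t'$ lies in the next, the backup between them gives $Q(v_t)(s,a)\le v_{t'}(s)+\rho_\ell\omega/2$. If $t$ lies in the last part and $t'$ in the first, then $Q(v_t)(s,a)\le v_{t'}(s)+u$. Averaging over the $2u/\rho_\ell$ parts gives $\zeta(v_{F_j})(s,a)\le\rho_\ell$.

By induction $Z_j\le B$. If $|Z_j|\le B$, then \eqref{eq:weights} puts $\wh y_j$ within a factor $e$ of $y_j$. If $Z_j<-B$, both lie in $[1,2]$. So the pairs with $\zeta(v_{F_j})>\rho_\ell$ carry at most an $e^2/(100K)\le1/(12K)$ fraction of $y_j$.

Let $\Phi_j=\sum_{s,a}y_j(s,a)$. We have $\zeta(v_{F_j})/\theta_\ell\le1$, and $e^x\le1+2\max(x,0)$ for $x\le1$. Hence
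\[
\Phi_{j+1}\le\Big(1+\frac2{8K}+\frac2{12K}\Big)\Phi_j\le e^{1/(2K)}\Phi_j.
\]
Since $\Phi_1=2SA$, we get $Z_{B+1}\le\ln(2SA)+K/2\le K$. Thus $\zeta(v_F)=\theta_\ell Z_{B+1}/B\le\theta_{\ell+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mdp}]
Let $F$ be the whole run, and let $P^*$ be the transition matrix of an optimal policy. By Lemmas~\ref{lem:blocks} and~\ref{lem:psi}, the vector $h=v^*-v_F-\theta_d\psi$ satisfies $h\le\gamma P^*h$. So $h\le0$, and $v^*-v_F\le4\beta\theta_d\le u/2$. The final value is at least $v_F$, so the final pair is $u/2$-certified.

There are $B^{d-\ell}=\ot(\beta^2K^{-2\ell})$ blocks of level $\ell$. Each uses $\ot(\nu^2K^{2\ell}/u^2+\beta+K^{3\ell})$ samples per pair. Since $K^\ell<8\beta$ for $\ell<d$, the total over all levels is $\ot(\beta^2\nu^2/u^2+\beta^3)=\ot(N)$. The algorithm stores one pool and $O(1)$ vectors per level, which is $\ot(S)$ words.
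\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ack} S. Assadi, Y. Chen and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. \emph{STOC}, 2019.
\bibitem{akz} S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.
\bibitem{aw} S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{chen} Z. Chen, C. Lu and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
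\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem{cmp} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. \emph{APPROX}, 2016.
\bibitem{cui} Q. Cui and L. F. Yang. Minimax sample complexity for turn-based stochastic game. arXiv:2011.14267, 2020.
\bibitem{dfvr} D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Math. Oper. Res.}, 2004.
\bibitem{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem{hw} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
\bibitem{tvrvi} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
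\bibitem{ks} M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. \emph{NIPS}, 1998.
\bibitem{lw} K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. \emph{SODA}, 2017.
\bibitem{li} G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
\bibitem{mp} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem{shapley} L. S. Shapley. Stochastic games. \emph{PNAS}, 1953.
\bibitem{swwyy} A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
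\bibitem{swwy} A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.
\bibitem{swyy} A. Sidford, M. Wang, L. F. Yang and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. arXiv:1908.11071, 2019.
\bibitem{wainwright} M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
\bibitem{yehudayoff} A. Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combin. Probab. Comput.}, 2020.
\bibitem{zhang} K. Zhang, S. M. Kakade, T. Ba\c{s}ar and L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. arXiv:2007.07461, 2020.
\end{thebibliography}

\end{document}
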